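# Withholding Capacity in Single-Commodity Noncooperative Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On parallel links, a manager that routes a share $\beta$ of the traffic among infinitesimal selfish users can keep the delay within a factor $1/\beta$ of the optimum. In general topologies it cannot guarantee any bound that depends only on $\beta$. We show that this gap closes once links may be run below their installed capacity, and that the largest selfish user can take the place of the manager. We consider arbitrary topologies with one source, one destination, and delays that are smooth convex functions of the residual capacity, such as M/M/1 delays.

For the provisioning phase, suppose that the demands are known and that the largest user holds a share $\alpha$ of the traffic. The capacities can then be lowered so that, at some Nash equilibrium, every user has an average delay of at most $1/\alpha$ times the optimal average delay of the original network. Over our class of delays this factor is best possible for every user population. For M/M/1 links and $k$ users tied for the largest share, it improves to $1/((2\sqrt k-1)\alpha)$, which is exact when the other users are infinitesimal.

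For the run time phase, we show that lowered capacities let a manager guarantee $1/\beta$ at the unique equilibrium of infinitesimal or identical followers. Deleting links gives no such guarantee, even for M/M/1 delays. If the capacity of a link may depend on its load, a design that uses only the total demand brings every equilibrium within a factor $(1+\epsilon)/S$ of the optimum, where $S$ is the share of the users above a prescribed size.

## 1. Introduction

Korilis, Lazar and Orda [KOR94] proposed two ways of improving a network whose users route selfishly. A designer can choose the link capacities in the *provisioning* phase, and a manager can route part of the traffic in the *run time* phase. They analyzed both for parallel M/M/1 links. For general topologies, they identified some upgrades that avoid the Braess paradox when the users are identical or *simple*, that is, infinitesimal. This leaves the question of how close to its optimum a general network can be brought when its users differ in size.

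Later work quantified the power of a manager that holds a share $\beta$ of the traffic and faces simple users. It can keep the total delay within a factor $1/\beta$ of the optimum on parallel links [ROU04], and within $1+1/\beta$ on series-parallel networks [SWA12]. Bonifaci, Harks and Schäfer [BON10] showed that no function of $\beta$ is a bound in general networks, even with one source and one destination. The following version of Pigou's example, in the spirit of [ROU04], shows that $1/\beta$ is the natural target.

**Example:** One unit of flow is offered to parallel M/M/1 links. There is one fast link, of capacity $1-\beta$, and a very large number of slow links, each of capacity $1/\Lambda$. Simple users hold $1-\beta$ of the flow. They do not all fit on the fast link, so some of them use a slow one. Hence every available link has delay at least $\Lambda$. A central controller would leave $\Lambda^{-1/2}$ of the fast capacity idle and spread the remaining flow over the slow links, at a total delay of $\beta\Lambda+O(\sqrt\Lambda)$. Letting $\Lambda\to\infty$, no factor below $1/\beta$ can be guaranteed. This is so however the share $\beta$ is routed and however the link delays are increased.

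We show that this target can be met in every topology by *throttling*, that is, by running some links below their installed capacity. A throttled link is slower for all of its traffic. The added delay counts in full, and the benchmark remains the optimum of the unthrottled network.

In the provisioning phase no manager is needed. We throttle so that the other users always leave room for the largest user to complete the optimal flow along unthrottled links. That user therefore pays no more than the optimal cost of the whole system. No smaller user has a higher average delay, and the factor $1/\alpha$ follows. This result concerns the best equilibrium of the throttled network, since equilibria of unequal users need not be unique [BHA09]. Earlier bounds for users of positive size include the factor $I$ for $I$ users on parallel links [HAR11], the factor $\sqrt I$ for parallel M/M/1 links [AYE11], and bounds for restricted delay classes in general networks [COM09]. Our bound does not depend on the topology, the load, the delay functions or the number of users.

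In the run time phase we obtain guarantees that require no selection among equilibria. Against simple users, a throttling and a manager's strategy that achieve $1/\beta$ come from one minimum-cost flow computation. We also strengthen the negative result of [BON10]: the ratio remains unbounded when the links are M/M/1 and the designer may delete any of them. Finally, we show that load-dependent throttling controls all equilibria of unequal users at once.

Degrading a network in order to improve it is a known idea. Link deletion is studied in [ROU06], and taxes that count as delay in [COL06]. Bhaskar, Fleischer and Anshelevich [BHA15] lower capacities to the optimal flow in a model of flows over time. Coordination mechanisms for simple users [CHR14, CHR26] raise the delay functions, allowing jumps and adapting the equilibrium notion accordingly. All of our delay functions stay smooth and convex. By the Example with $\beta=0$, such changes cannot by themselves give a bound for simple users. The guarantees below come from combining them with a user of positive size.

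Section 2 presents the model. Section 3 treats the provisioning phase and Section 4 the run time phase. Section 5 lists the questions that remain open. The longer proofs are given in the Appendix.

## 2. The Model

We consider a directed network with a set $\mathcal L$ of $L$ links, a source $s$ and a destination $t$. A *flow of value* $\rho$ is a nonnegative vector on $\mathcal L$ that has net outflow $\rho$ at $s$ and is conserved at all nodes other than $s$ and $t$.

A link of capacity $c_l$ that carries flow $f_l<c_l$ has delay
$$T_l=D_l(c_l-f_l).$$
Each $D_l:(0,\infty)\to(0,\infty)$ is continuously differentiable, convex and strictly decreasing, and $D_l(x)\to\infty$ as $x\downarrow0$. We write $T_l'=|D_l'(c_l-f_l)|>0$. The M/M/1 delay is $D_l(x)=1/x$. A link of capacity zero is *closed*, and all other links are *open*. A flow is *stable* if it avoids the closed links and satisfies $f_l<c_l$ on the open ones.

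Users $1,\dots,I$ have demands $r^1\ge\dots\ge r^I>0$. There may also be simple users, whom we treat as one class $w$ with total demand $r^w$. The list of demands is called a *population*, and $R$ is its sum. Each class $i$ chooses a flow $\mathbf f^i$ of value $r^i$, and $f_l=\sum_i f_l^i$. The cost of class $i$, its average delay and the total cost are
$$J^i=\sum_l f^i_lT_l,\qquad d^i=J^i/r^i,\qquad J=\sum_iJ^i .$$

User $i\le I$ minimizes $J^i$, while simple users take paths of minimum delay. Their marginal costs on link $l$ are, respectively, $m^i_l=T_l+f^i_lT_l'$ and $m^w_l=T_l$. Since $J^i$ is convex in $\mathbf f^i$, a stable profile is a *Nash equilibrium* if and only if, for every class $i$,
$$\sum_l m^i_l\,(g_l-f^i_l)\ge0\quad\text{for all flows $\mathbf g$ of value $r^i$ on the open links.}\tag{2.1}$$
Equivalently, class $i$ uses only paths that are shortest for the lengths $m^i_l$. Throughout, equilibria are stable by definition.

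### 2.1 The Optimal Flow

We assume that the installed configuration $\mathbf c$ admits a stable flow of value $R$. Let $\mathbf f^*$ be such a flow of minimum total cost $J^*$. Let $T_l^*$ be its delays and $\mathcal L^*$ its support, and put $d^*=J^*/R$.

Removing flow from a cycle lowers the cost, so $\mathcal L^*$ is acyclic. Hence any flow of value $\rho$ on $\mathcal L^*$ is a sum of at most $L$ path flows, and its entries are at most $\rho$.

### 2.2 Scope of the Model

Any positive, convex, continuously differentiable delay function with positive derivative on $[0,R]$ can be put in the above form, by taking $c_l>R$ and extending the function. Lowering the capacity then amounts to loading the link with idle traffic.

The designer of [KOR94] must respect a lower bound on each capacity, whereas ours need not. Our results therefore apply to design problems whose feasible configurations remain feasible when capacities are lowered. An example is a total budget with an upper bound per link. For such a problem, one takes $\mathbf c$ to be the best configuration under central routing.

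## 3. Withholding Capacity in the Provisioning Phase

### 3.1 Problem Formulation

A *throttling* of $\mathbf c$ is a configuration $\hat{\mathbf c}$ with $0\le\hat c_l\le c_l$ for all $l$. The designer knows the population $\mathbf r$ and seeks a throttling that has an equilibrium of low cost. In this section $I\ge1$, and $\alpha=r^1/R$ is the share of the largest user. The loss that the designer cannot avoid is
$$\Phi(\mathbf r)=\sup_{\text{networks}}\ \inf_{\hat{\mathbf c}\le\mathbf c}\ \inf_{\text{equilibria under }\hat{\mathbf c}}\ \frac{J}{J^*}.$$
The supremum ranges over topologies, capacities and delay functions, and $J^*$ always refers to $\mathbf c$. We write $\Phi_M(\mathbf r)$ for the same quantity restricted to M/M/1 links.

### 3.2 Outline of Results

1. At any equilibrium, a smaller user never has a higher average delay than a larger one.
2. For every population, $\Phi(\mathbf r)=1/\alpha$. The upper bound holds user by user, and two parallel links suffice for the lower bound.
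3. If $k$ users are tied for the largest demand, then $\Phi_M(\mathbf r)\le1/((2\sqrt k-1)\alpha)$. Equality holds if all other users are simple.

### 3.3 Structure of the Equilibria

The first lemma holds under any capacity configuration. For parallel links it is due to Wan [WAN12]. The symmetry of identical users goes back to [ORD93].

**Lemma 3.1** *At any equilibrium, $d^w\le d^I\le\dots\le d^1$, and users with equal demands have equal flows.*

**Proof:** Simple users travel on paths of minimum delay, so $d^w\le d^i$ for all $i$. For users $i,j\le I$, put $\mathbf u^i=\mathbf f^i/r^i$ and $\mathbf u^j=\mathbf f^j/r^j$. Apply (2.1) to user $i$ with $\mathbf g=r^i\mathbf u^j$ and divide by $(r^i)^2$:
$$\frac{d^j-d^i}{r^i}+\sum_lT_l'\,u^i_l(u^j_l-u^i_l)\ge0 .$$
Adding the same inequality with $i$ and $j$ exchanged gives
$$(d^j-d^i)\Big(\frac1{r^i}-\frac1{r^j}\Big)\ge\sum_lT_l'\,(u^i_l-u^j_l)^2 .$$
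Both claims follow, since $T_l'>0$. □

### 3.4 Efficiency of Throttling

Fix $k\le I$. Let $\mathbf H=\sum_{i\le k}\mathbf f^i$ be the flow of the $k$ largest users, and $R_k$ its value. Let $\mathbf G$ be the flow of all other users, simple users included. The next proposition confines $\mathbf G$ to the optimal flow, while leaving untouched every link on which $\mathbf G$ falls short of it.

**Proposition 3.2** *For every $1\le k\le I$, there exist a throttling $\hat{\mathbf c}$, whose open links are those of $\mathcal L^*$, and an equilibrium under $\hat{\mathbf c}$, such that for all $l\in\mathcal L^*$:*
$$G_l\le f_l^*,\qquad\text{and}\qquad \hat c_l=c_l\ \text{ whenever }\ G_l<f^*_l.\tag{3.1}$$

**Proof:** See Appendix A. □

We can now prove the main result of this section.

**Theorem 3.3** *Consider any network of Section 2 and any population whose largest user has share $\alpha$. There exist a throttling, and an equilibrium under it, at which $d^i\le d^*/\alpha$ for every class $i$. In particular, $J\le J^*/\alpha$.*

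**Proof:** Apply Proposition 3.2 with $k=1$. By (3.1), $\mathbf Z=\mathbf f^*-\mathbf G$ is a flow of value $r^1$ that uses only links at their installed capacity. If user 1 switched to $\mathbf Z$, the total flow would be $\mathbf f^*$. Since it cannot gain by switching,
$$J^1\le\sum_lZ_lT_l^*\le J^* .$$
Thus $d^1\le J^*/r^1=d^*/\alpha$, and Lemma 3.1 completes the proof. □

For M/M/1 links, several large users are better than one. The proof uses the link-by-link comparison that is customary for identical users [COM09].

**Theorem 3.4** *Suppose that all links are M/M/1 and that $r^1=\dots=r^k=\alpha R$. There exist a throttling, and an equilibrium under it, at which every class $i$ has*
$$d^i\le\frac{d^*}{(2\sqrt k-1)\,\alpha}.$$

**Proof:** Apply Proposition 3.2 with this $k$, and again put $\mathbf Z=\mathbf f^*-\mathbf G$. By Lemma 3.1, each of the first $k$ users has flow $\mathbf H/k$. Their common marginal cost is $m_l=T_l+H_lT_l^2/k$, and (2.1) gives $\sum_lm_l(Z_l-H_l)\ge0$.

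For $l\in\mathcal L^*$ let $a_l=\hat c_l-G_l>0$. If $Z_l>0$, then $a_l-Z_l=c_l-f^*_l$ by (3.1). Therefore
$$J^*\ \ge\ \sum_l\frac{Z_l}{a_l-Z_l}\ \ge\ \sum_l\Big[\frac{Z_l}{a_l-Z_l}-m_lZ_l+m_lH_l\Big].\tag{3.2}$$

Fix a link and drop its index. With $y=a-Z>0$,
$$\frac Z{a-Z}-mZ=\frac ay+my-1-am\ \ge\ 2\sqrt{am}-1-am .$$
Put $N=HT$. Since $a-H=1/T$, we have $am=(1+N)(1+N/k)$ and $mH=N(1+N/k)$. The Cauchy–Schwarz inequality gives $\sqrt{am}\ge1+N/\sqrt k$. Hence the bracket in (3.2) is at least
$$2\sqrt{am}-2-\frac Nk\ \ge\ (2\sqrt k-1)\frac Nk .$$
The sum of $N/k$ over the links is $J^1$. Thus $J^*\ge(2\sqrt k-1)J^1$, and Lemma 3.1 applies as before. □

**Remark:** If the population consists of $I$ identical users, then $\mathbf G=0$ and the same computation applies without throttling. It gives $J/J^*\le I/(2\sqrt I-1)$ in every topology. This matches the lower bound found for parallel links in [AYE11], where the upper bound is $\sqrt I$.

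### 3.5 Optimality of the Bounds

**Proposition 3.5** *For every population and every $\epsilon>0$, there is a network of two parallel links in which every equilibrium, under every throttling, has $J\ge(1-\epsilon)J^*/\alpha$.*

**Proposition 3.6** *Let $k\alpha\le1$ and $\epsilon>0$. There exist a system of parallel M/M/1 links and a number $\eta>0$ with the following property. If $k$ users have share $\alpha$, and every other user is simple or has share at most $\eta$, then every equilibrium, under every throttling, has*
$$J\ge\frac{(1-\epsilon)\,J^*}{(2\sqrt k-1)\,\alpha}.$$

**Proofs:** See Appendix B. □

Together with Theorems 3.3 and 3.4, these give the exact values.

**Theorem 3.7** *For every population with $I\ge1$, $\Phi(\mathbf r)=1/\alpha$. If the population consists of $k$ users of share $\alpha$, and possibly simple users, then $\Phi_M(\mathbf r)=1/((2\sqrt k-1)\alpha)$. In both cases, the value is unchanged when the supremum is restricted to parallel links.* □

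**Remark:** Theorem 3.3 does not extend to arbitrary source-destination pairs. Take M/M/1 links $(s,v)$ and $(v,t)$ of capacity $1+(1-\alpha)\epsilon$, and many links $(s,t)$ of capacity $\epsilon^2$. The pairs $(s,v)$, $(v,t)$ and $(s,t)$ have demands $1$, $1$ and $\epsilon$, and simple users hold a share $1-\alpha>0$ of each. The simple $(s,t)$ traffic does not fit on the path through $v$, so that path has delay at least $\epsilon^{-2}$ under any throttling. Hence $J\ge\epsilon^{-2}$, while $J^*=O(1/\epsilon)$.

## 4. Controlling the Flow in the Run Time Phase

Theorem 3.3 provides a good equilibrium but does not exclude bad ones. We now consider two forms of run time control that address this. Informally, the results are as follows.

1. With throttling, a manager of share $\beta$ achieves the factor $1/\beta$ in every topology. The resulting equilibrium is unique when the followers are simple or identical.
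2. With link deletion in place of throttling, it cannot guarantee any factor that depends only on $\beta$.
3. Load-dependent throttling controls every equilibrium, without a manager and without knowledge of the individual demands.

### 4.1 A Manager in a Throttled Network

As in [KOR94], the manager is user 0. Its demand is $r^0=\beta R>0$, where $R$ now includes $r^0$. It commits to a flow $\mathbf f^0$, and the other users, called followers, reach an equilibrium among themselves. The cost $J$ includes the cost of the manager.

**Theorem 4.1** *In any network of Section 2 and for any followers, there exist a throttling, a flow $\mathbf f^0$ and an equilibrium of the followers with $J\le J^*/\beta$. Moreover:*

1. *If the followers are all simple, or all identical, their equilibrium is unique.*
2. *If they are all simple, the design can be obtained from $\mathbf f^*$ by solving one minimum-cost flow problem, and the resulting total flow is exactly $\mathbf f^*$.*

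**Proof:** Regard the manager as one more selfish user. The largest share is then at least $\beta$, so Theorem 3.3 gives a throttling and an equilibrium with $J\le J^*/\beta$. Let the manager commit to its flow in that equilibrium. Conditions (2.1) for the followers still hold.

For part 1, let $\mathbf G$ be the total flow of the followers. Identical followers have equal flows, by Lemma 3.1 applied to the capacities $\hat{\mathbf c}-\mathbf f^0$. In both cases the followers thus have a common marginal cost $m_l(G_l)$, equal to $T_l$ or to $T_l+G_lT_l'/I$. It is strictly increasing in $G_l$. Adding (2.1) for two equilibria $\mathbf G$ and $\tilde{\mathbf G}$ gives
$$\sum_l\big(m_l(G_l)-m_l(\tilde G_l)\big)(G_l-\tilde G_l)\le0,$$
so $\mathbf G=\tilde{\mathbf G}$.

For part 2, let $\mathbf G$ minimize $\sum_lT^*_lG_l$ over the flows of value $R-r^0$ with $\mathbf G\le\mathbf f^*$. By linear programming duality there are multipliers $\mu_l\ge0$, vanishing where $G_l<f_l^*$, such that $\mathbf G$ uses only shortest paths of $\mathcal L^*$ for the lengths $T^*_l+\mu_l$. Close the links outside $\mathcal L^*$. On $\mathcal L^*$, choose $\hat c_l\in(f^*_l,c_l]$ so that
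$$D_l(\hat c_l-f_l^*)=T^*_l+\mu_l ,$$
and set $\mathbf f^0=\mathbf f^*-\mathbf G$. Then $\mathbf G$ is the equilibrium of the followers. The manager uses only links with $\mu_l=0$, so $J^0\le J^*$. The followers travel on shortest paths, so $d^w\le J^0/r^0$. Hence $J\le RJ^0/r^0\le J^*/\beta$. □

The strategy in part 2 is a form of the Largest Latency First rule [ROU04, SWA12, BON10]. The use of multipliers to enforce a flow is familiar from the theory of tolls [FLE04]. The Example of Section 1 shows that $1/\beta$ cannot be improved.

### 4.2 A Manager without Throttling

The usual remedy for the Braess paradox is to delete links. The next theorem shows that deletion cannot replace throttling.

**Theorem 4.2** *For every $0<\beta<1$ and every integer $n\ge2$, there is an acyclic M/M/1 network with total demand $R=n$ such that:*

1. *Every stable flow of value $R$ uses every link, so no link can be deleted.*
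2. *If the followers are simple, or identical and sufficiently numerous, then for every strategy of a manager of share $\beta$, any resulting equilibrium has $J\ge(1-\beta)^2\,nJ^*/48$.*

**Proof:** See Appendix C. □

A selfish user of share $\beta$ plays one of the strategies available to the manager. Hence Theorem 3.3 also fails if the designer can only delete links.

### 4.3 Load-Dependent Throttling

We return to the model without a manager and let each link lower its capacity in response to its own total load. Close the links outside $\mathcal L^*$. For parameters $\delta,\omega>0$, put $\mathbf u=(1+\delta)\mathbf f^*$, with $\delta$ so small that $u_l<c_l$ on $\mathcal L^*$. At load $f_l<u_l$, link $l$ runs at the capacity that makes its delay equal to
$$D_l(c_l-f_l)+\frac{\omega}{u_l-f_l}.\tag{4.1}$$
Users take this delay function into account. It again has the form of Section 2, with $u_l$ in the role of the capacity.

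**Theorem 4.3** *For every network of Section 2, total demand $R$ and numbers $\epsilon,\eta>0$, there exist $\delta,\omega>0$ such that, under the delays (4.1), every population of total demand $R$ has an equilibrium. If the users with $r^i\ge\eta R$, $i\le I$, together hold a share $S>0$, then every equilibrium has*
$$J\le(1+\epsilon)\,J^*/S .$$

**Proof:** See Appendix C. □

For instance, take $\eta=\epsilon/I$ with $\epsilon<1$. One design then gives $J\le\frac{1+\epsilon}{1-\epsilon}J^*$ at every equilibrium, for every division of $R$ among at most $I$ users of positive size. When the share $1-S$ belongs to simple users, the Example of Section 1 shows that $1/S$ cannot be improved. The design is tuned to the total demand, and it leaves a headroom of only $\delta R$.

## 5. Conclusions

With a common source and destination, the ability to withhold capacity removes the worst-case gap between general topologies and parallel links. A manager regains the guarantee $1/\beta$ that it has on parallel links. Without a manager, the best equilibrium achieves $1/\alpha$, where $\alpha$ is the share of the largest user. Both factors are optimal, and neither can be obtained by deleting links.

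Three questions remain open. We do not know whether a fixed throttling can bound *all* equilibria of unequal users by a function of $\alpha$. Proposition 3.2 rests on a fixed-point theorem and gives no efficient algorithm. Finally, for M/M/1 links we have determined $\Phi_M(\mathbf r)$ only for equal users accompanied by simple ones.

## APPENDIX

## A. Proof of Proposition 3.2

All flows and sums in this proof are over $\mathcal L^*$. We obtain the flows and the residual capacities together as a fixed point, with the residual capacities truncated below at some $\xi>0$. The main task is to show that the truncation is inactive.

Let $\gamma=\frac13\min_l(c_l-f^*_l)$ and $F=\sum_lf_l^*$. Choose $\epsilon>0$ so small that $\epsilon F<R_k$ and
$$\kappa(1+\epsilon)f^*_l\le c_l-2\gamma\quad\text{for all }l,\qquad\text{where }\kappa=\frac{R_k}{R_k-\epsilon F}.$$
Let $K$ be the set of profiles on $\mathcal L^*$ with $\mathbf G\le(1+\epsilon)\mathbf f^*$. No capacity constraint is imposed. The set $K$ is compact and convex, and it contains the profile $\mathbf f^i=r^i\mathbf f^*/R$.

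**Step 1: A spare flow.** We claim that for every profile in $K$ there is a flow $\mathbf Z$ of value $R_k$ such that, for all $l$,
$$G_l+Z_l\le c_l-2\gamma,\qquad\text{and}\qquad G_l<f_l^*\ \text{ if }Z_l>0.\tag{A.1}$$
Indeed, $\mathbf Y=(1+\epsilon)\mathbf f^*-\mathbf G$ is a flow of value at least $R_k$, and $Y_l\le\epsilon f_l^*$ wherever $G_l\ge f^*_l$. Decompose $\mathbf Y$ into paths and discard those that contain such a link. The remaining value is at least $R_k-\epsilon F$. Rescale it to $R_k$ to obtain $\mathbf Z\le\kappa\mathbf Y$. Since $\kappa\ge1$, we get $\mathbf G+\mathbf Z\le\kappa(1+\epsilon)\mathbf f^*$, which proves (A.1).

**Step 2: The fixed point.** Let $0<\xi<\gamma$. Given a profile $\mathbf f\in K$ and a vector $\mathbf x\in\prod_l[\xi,c_l]$, define the marginal costs $m_l^i$ using $T_l=D_l(x_l)$ and $T'_l=|D_l'(x_l)|$. Let $B(\mathbf f,\mathbf x)$ be the set of profiles $\mathbf g\in K$ that minimize $\sum_i\sum_lm^i_lg^i_l$. Put $\bar x_l=\max\{\xi,\,c_l-f_l\}$ and
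$$X_l(\mathbf f)=\begin{cases}\{\bar x_l\},&G_l<f_l^*,\\ [\xi,\bar x_l],&G_l=f^*_l,\\ \{\xi\},&G_l>f_l^*.\end{cases}$$
The correspondence $(\mathbf f,\mathbf x)\mapsto B(\mathbf f,\mathbf x)\times\prod_lX_l(\mathbf f)$ has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\mathbf f,\mathbf x)$. Let $\mathbf Z$ be the flow that Step 1 provides for $\mathbf f$.

**Step 3: A path of bounded marginal cost.** The inequalities defining $K$ do not involve the first $k$ users. Comparing $\mathbf f^i$ with $r^i\mathbf Z/R_k$ therefore gives
$$\frac1{r^i}\sum_lm^i_lf^i_l\le\frac1{R_k}\sum_lm^i_lZ_l,\qquad i\le k .$$
Sum over $i\le k$. On the left, use $m^i_l\ge f^i_lT_l'$ and the Cauchy–Schwarz bound $\sum_{i\le k}(f^i_l)^2/r^i\ge H_l^2/R_k$. On the right, use $\sum_{i\le k}m^i_l=kT_l+H_lT_l'$. The result is
$$\sum_lQ_l\le0,\qquad\text{where }Q_l=T'_lH_l(H_l-Z_l)-kZ_lT_l .\tag{A.2}$$

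If $Z_l=0$, then $Q_l\ge0$. If $Z_l>0$, then $x_l=\bar x_l\ge c_l-f_l$ by (A.1), and there are two cases.

(i) *$x_l\ge\gamma$.* Then $T_l\le D_l(\gamma)$ and $T'_l\le|D'_l(\gamma)|$. Since $H_l,Z_l\le R$,
$$Q_l\ge kRT_l-2kRD_l(\gamma)-R^2|D_l'(\gamma)| .$$

(ii) *$x_l<\gamma$.* Then $f_l>c_l-\gamma$, so (A.1) gives $H_l-Z_l=f_l-G_l-Z_l>\gamma$. Put $\nu=\gamma^2/(2kR)$. By convexity and monotonicity,
$$T_l'\ge\frac{D_l(x_l)-D_l(x_l+\nu)}\nu\ge\frac{T_l-D_l(\nu)}\nu .$$
Hence $Q_l\ge\gamma^2T_l'-kRT_l\ge kRT_l-2kRD_l(\nu)$.

In both cases $Q_l\ge kRT_l-C_l$, for a constant $C_l\ge0$ that depends neither on $\xi$ nor on the fixed point. By (A.2), every link with $Z_l>0$ has $T_l\le\sum_nC_n/(kR)$. Since each $D_l$ is unbounded near zero, these links have $x_l\ge x_0$ for some $x_0>0$ independent of $\xi$.

Choose an $s$–$t$ path $P$ in the support of $\mathbf Z$. All its links have $G_l<f_l^*$. Its marginal cost, for every class, is at most
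$$\Lambda=\sum_l\big(D_l(x_0)+R|D_l'(x_0)|\big).$$

**Step 4: The truncation is inactive.** As $\Lambda$ does not depend on $\xi$, we may take $\xi$ so small that $D_l(\xi)>\Lambda$ for all $l$.

Suppose that $x_l=\xi$ for some $l$. Then either $G_l\ge f_l^*>0$ or $f_l\ge c_l-\xi>0$. So some class sends flow on a path through $l$, and that path has marginal cost above $\Lambda$. Moving a small amount of this flow to $P$ keeps the profile in $K$ and lowers the linear objective. This contradicts $\mathbf f\in B(\mathbf f,\mathbf x)$.

Thus $x_l>\xi$ for all $l$. By the definition of $X_l$, it follows that $G_l\le f_l^*$ and $x_l\le c_l-f_l$, and that $x_l=c_l-f_l$ when $G_l<f^*_l$. Set $\hat c_l=f_l+x_l$ on $\mathcal L^*$ and $\hat c_l=0$ elsewhere. This throttling satisfies (3.1). Under it, $\mathbf f$ is stable and the $m^i_l$ are the true marginal costs. All the constraints $G_l\le(1+\epsilon)f_l^*$ are slack, so $\mathbf f\in B(\mathbf f,\mathbf x)$ implies (2.1) for every class. □

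## B. Proofs of results in Subsection 3.5

We choose the unit of flow so that $R=1$.

**Proof of Proposition 3.5**

Fix $0<\sigma<1/\alpha$. Take $\delta\in(0,1)$ so small that $\theta=\delta^2+\sigma\delta$ satisfies $\theta+\alpha\sigma<1$. Let $c_1=c_2=2$, $D_2(x)=1+\delta/x$, and
$$D_1(x)=\begin{cases}\theta+\sigma(1/x-1),&x\le1,\\ \theta-\sigma(x-1),&1\le x\le1+\delta,\\ \delta^2e^{-\sigma(x-1-\delta)/\delta^2},&x\ge1+\delta .\end{cases}$$
Both functions satisfy the assumptions of Section 2. Sending $1-\delta$ on link 1 and $\delta$ on link 2 shows that $J^*\le\delta(1+2\delta)$.

Suppose that, at an equilibrium under some throttling, link 1 is open and $T_1<\theta$. Its residual capacity then exceeds 1, so $f_1<1$ and $T_1'\le\sigma$. Some class must use link 2, at a marginal cost above 1. Its marginal cost on link 1 is below $\theta+\alpha\sigma<1$, a contradiction.

Hence every open link has delay at least $\theta$, and $J/J^*\ge\sigma/(1+2\delta)$. Let $\delta\to0$ and then $\sigma\to1/\alpha$. □

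**Proof of Proposition 3.6**

Let $M$ be a large integer and $\theta$ a large number. Put $S=k\alpha$ and $\Lambda=\theta+\alpha\theta^2/M$, and let $\eta\le\alpha/M$. The system consists of:

- a *fast* link of capacity $1-S$, omitted if $S=1$;
- $M$ *middle* links of capacity $S/M+1/\theta$;
- *slow* links of capacity $1/\Lambda$, so numerous that they can carry one unit of flow with delay at most $(1+1/M)\Lambda$.

Consider an equilibrium under any throttling. We first show that every open middle link has delay at least $\theta$.

Suppose that a middle link $l$ has $T_l<\theta$. Then $f_l<S/M$. The $k$ large users have equal flows, so every user $i\le I$ has $f_l^i\le\alpha/M$. All marginal costs on $l$ are therefore below $\Lambda$, and no slow link is used. Consequently some middle link $n$ has $f_n\ge S/M$, and so $T_n\ge\theta>T_l$. Simple users avoid $n$. Any other user of $n$ satisfies
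$$T_n+f^i_nT_n^2\le T_l+f_l^iT_l^2,$$
which forces $f^i_n<f_l^i$. Thus $f_n\le f_l<S/M$, a contradiction.

Slow links have delay at least $\Lambda\ge\theta$. If the fast link is open, it cannot carry the whole demand $1-S$ of the small and simple users. One of them therefore uses another link, so the delay $T$ of the fast link satisfies $T+\eta T^2\ge\theta$. Altogether,
$$J\ge\theta(1-\eta\theta).$$

To bound $J^*$, leave a residual capacity of $\Lambda^{-1/2}$ on the fast link and of $\sqrt k/\theta$ on each middle link. This is possible for large $\theta$. The remaining flow, at most $\Lambda^{-1/2}+M(\sqrt k-1)/\theta$, goes on the slow links. Hence
$$J^*\le\Big(1+\frac1M\Big)\Big[2\sqrt\Lambda+\alpha\sqrt k\,\theta+(\sqrt k-1)(M+\alpha\theta)\Big].$$
As $\theta\to\infty$, the right-hand side divided by $\theta$ tends to
$$\Big(1+\frac1M\Big)\Big[2\sqrt{\alpha/M}+(2\sqrt k-1)\alpha\Big].$$
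It suffices to choose $M$ large, then $\theta$ large, and then $\eta$ small. □

## C. Proofs of results in Section 4

**Proof of Theorem 4.2**

*The network.* List the $Q=n(n-1)/2$ pairs $(a,b)$ with $1\le a<b\le n$ in lexicographic order. Take $n$ internally disjoint $s$–$t$ paths, called *lanes*. Lane $a$ consists of *narrow* links numbered $0,\dots,Q$, and $v_{a,q}$ is its node between links $q-1$ and $q$. If the $q$-th pair is $(a,b)$, add a *cross* link of capacity 3 from $v_{b,q}$ to $v_{a,q}$.

Let $q_a$ be the number of pairs whose first entry is less than $a$. In lane $a$, insert a *slow segment* in series with narrow link $q_a$. This segment is a path of $M\ge24$ links of capacity 3. The cross link of the pair $(a,b)$ has an index $q$ with $q_a<q\le q_b$. It therefore leaves lane $b$ before the slow segment of $b$, and enters lane $a$ after the slow segment of $a$. The network is acyclic.

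Put $\epsilon=(1-\beta)/(6n)$. The *reference flow* sends one unit into each lane and $\epsilon$ over each cross link. Give each narrow link a capacity equal to its reference flow plus $\epsilon/n$. The reference flow costs at most $2nM$ on the slow segments, and its cost elsewhere does not depend on $M$. Fix $M$ so large that $J^*\le3nM$.

*Part 1.* In any flow of value $n$, the $n$ narrow links with a given number carry a total of exactly $n$. If the flow is stable, each narrow link therefore deviates from the reference flow by an amount in the interval $(-(n-1)\epsilon/n,\ \epsilon/n)$. The flow on a cross link is the difference of the flows on two consecutive narrow links, so it lies in $(0,2\epsilon)$. Each lane meets $n-1$ cross links, so every link of a lane carries more than $1-n\epsilon$. This proves part 1.

*Part 2.* Let $h_a$ be the flow that the manager sends from $s$ into lane $a$, so that $\sum_ah_a=\beta n$. The manager's flow on any link of lane $a$ is at most $h_a+2n\epsilon$. Call the lane *shared* if
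$$h_a\le1-3n\epsilon=(1+\beta)/2 .$$
The followers use every link of a shared lane. At most $2\beta n/(1+\beta)\le(1+\beta)n/2$ lanes are not shared, so at least $(1-\beta)n/2$ are.

Let $\mathbf G$ be the total flow of the followers. Their common marginal cost is $m_l=T_l+G_lT_l^2/I$, where the second term is absent for simple users. Let $\pi(v)$ be the distance from $s$ to $v$ for the lengths $m_l$. Across any link that the followers use, $\pi$ increases by exactly $m_l$. So $\pi$ increases along a shared lane, and it gains at least $M/3$ on the slow segment.

Every cross link has $m_l\le2$. If $a<b$ are shared lanes and $q$ is the index of $(a,b)$, then
$$\pi(\text{start of segment }b)\ge\pi(v_{b,q})\ge\pi(v_{a,q})-2\ge\pi(\text{end of segment }a)-2 .$$
Chaining these inequalities over the shared lanes gives
$$\pi(t)\ge\frac{(1-\beta)n}2\Big(\frac M3-2\Big)\ge\frac{(1-\beta)nM}8 .$$
Since $\sum_lG_lT_l\le J$, we obtain
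$$J+\frac{J^2}I\ \ge\ \sum_lG_lm_l=(1-\beta)n\,\pi(t)\ \ge\ W,\qquad\text{where }W=\frac{(1-\beta)^2n^2M}8 .$$
If the followers are simple, or if $I\ge W$, this implies $J\ge W/2$. Dividing by $J^*\le3nM$ completes the proof. □

**Proof of Theorem 4.3**

All sums are over $\mathcal L^*$. Choose $\delta>0$ so that $u_l<c_l$ on $\mathcal L^*$ and
$$\sum_lu_lD_l(c_l-u_l)\le(1+\epsilon/2)J^*.\tag{C.1}$$

Consider any profile with total flow $\mathbf f\le\mathbf u$. Then $\mathbf u-\mathbf f$ is a flow of value $\delta R$. Hence there is a path $P$ on whose links $u_l-f_l\ge b$, where $b=\delta R/L$. For $\omega\le1$, the marginal cost of $P$ for any class is at most
$$\Lambda=\sum_l\Big[D_l(c_l-u_l)+R|D_l'(c_l-u_l)|+\frac1b+\frac R{b^2}\Big].$$
This bound depends neither on $\omega$ nor on the population. Fix $\omega\le1$ with $\sqrt{\omega L\Lambda R/\eta}\le\epsilon J^*/2$.

*Existence.* Take $0<\xi<\min\{b,\ \omega/\Lambda,\ \delta\min_lf^*_l\}$. The profiles with $f_l\le u_l-\xi$ for all $l$ form a nonempty compact convex set, on which the marginal costs are continuous. By Kakutani's theorem, some profile $\mathbf f$ in this set minimizes $\sum_i\sum_lm^i_l(\mathbf f)g^i_l$ over all $\mathbf g$ in the set.

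If $f_l=u_l-\xi$ for some link, then that link carries flow and has delay above $\Lambda$. Moving a little flow from a path through it to $P$ would stay in the set and lower the objective. So all the constraints are slack, and (2.1) holds.

*Efficiency.* At any equilibrium, user $i\le I$ uses only paths of marginal cost at most $\Lambda$. Therefore
$$\omega\sum_l\Big(\frac{f^i_l}{u_l-f_l}\Big)^2\le\sum_lf^i_lm^i_l\le\Lambda r^i .$$
If $r^i\ge\eta R$, the Cauchy–Schwarz inequality bounds the cost that this user incurs from the second term of (4.1):
$$\omega\sum_l\frac{f_l^i}{u_l-f_l}\le\sqrt{\omega L\Lambda r^i}\le r^i\sqrt{\frac{\omega L\Lambda}{\eta R}} .$$
Summed over all such users, this is at most $\epsilon J^*/2$. Their combined cost from the first term of (4.1) is bounded by (C.1). Thus these users, whose demands add up to $SR$, have a combined cost of at most $(1+\epsilon)J^*$. By Lemma 3.1, no other class has a higher average delay than any of them. Hence $J\le(1+\epsilon)J^*/S$. □
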